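\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharp utilization bounds for deadline monotonic scheduling under power control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a uniprocessor of fixed speed, preemptive deadline monotonic scheduling meets all deadlines of aperiodic jobs if the synthetic utilization never exceeds $2-\sqrt2\approx0.586$. Power control schemes for web servers use this number as a set point while they vary the speed. We show that the guarantee is then lost, even with exact execution times and instantaneous speed changes. For speeds in $[1,R]$ we find, in closed form, the largest set point that is safe in the worst case. It is about $0.467$ for $R=2$ and is asymptotic to $1/\ln R$. We also give an integral test, with best possible constants, for rules that make the speed a nondecreasing function of the load. Finally, we determine the order of the best online competitive ratio for energy under deadline monotonic priorities, when speed is unrestricted, power is $s^\alpha$ for a fixed $\alpha>1$, and the nonzero load lies in a known range $[1,\Delta]$. For deterministic controllers it is $\Theta(\log^{\alpha-1}\Delta)$. For randomized controllers against an oblivious adversary it is $\Theta(1)$ if $\alpha<2$, $\Theta(\log\log\Delta)$ if $\alpha=2$, and $\Theta(\log^{\alpha-2}\Delta)$ if $\alpha>2$.
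\end{abstract}

\section{Introduction}

A server that promises response times needs a quick way to decide whether it can keep its promises. Since the work of Liu and Layland~\cite{LL}, the usual way has been a utilization bound. For aperiodic jobs the relevant quantity is the \emph{synthetic utilization}: the sum of execution time divided by relative deadline, over the jobs that have arrived and whose deadlines have not passed. Abdelzaher, Sharma and Lu~\cite{ASL} proved that the deadline monotonic (DM) policy meets every deadline if this sum stays below $2-\sqrt2$.

The bound suggests a way to save energy. Execution times shrink as the processor speeds up, so one can fix a set point and run at the lowest speed that keeps the synthetic utilization under it. Sharma et al.~\cite{Sharma} built a web server on this principle. Gopalakrishnan~\cite{G}, in a study of sharp thresholds for random workloads, took $0.586$ as the conservative set point for such a server and measured the gain from raising it to $0.75$.

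The number $0.586$, however, was derived for a processor whose speed never changes. \emph{Which set point is safe when the speed follows the load, and how much energy must any online controller spend to make static priorities safe?} To our knowledge these questions have not been asked. They do not arise for earliest deadline first (EDF) scheduling, where the set point $1$ is safe and is within a constant factor of the optimal energy~\cite{YDS}.

We answer both questions. Theorem~\ref{th:set} gives the exact bound $U_b(R)$ for speeds in $[1,R]$. It tends to $2-\sqrt2$ as $R\to1$ and to zero as $R\to\infty$. Theorem~\ref{th:gov} treats every rule that runs at speed $g(x)$ under load $x$, with $g$ nondecreasing, and shows that the quantity to bound is $\int dx/g(x)$. Theorem~\ref{th:energy} treats all online controllers, for unrestricted speeds and power $s^\alpha$. DM priorities alone cost only a constant factor in energy, and so does ignorance of the future alone. For deterministic controllers the two together cost a factor of order $\log^{\alpha-1}\Delta$, where $\Delta$ is the known range of the load. Randomization restores a bounded factor exactly when $\alpha<2$.

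As an example, the processor in~\cite{G} has six speeds between $600$ and $1700$ MHz. We exhibit six requests that cause a deadline miss on it while the synthetic utilization never exceeds $0.55$. Its largest safe set point lies between $0.415$ and $0.432$.

{\bf Motivation.} Raising the speed when a request arrives restores the synthetic utilization, but it does not help a job of lower priority that is already waiting. That job runs only when all more urgent work is done. If each new request arrives just before this moment, the speed climbs and the job never runs. A designer needs to know how much margin a rising load requires and what the margin costs.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:set} and~\ref{sec:gov} establish the schedulability bounds, and Section~\ref{sec:web} applies them to the web server. Section~\ref{sec:energy} concerns energy. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:concl}.

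\section{System and task models}\label{sec:model}

{\bf Task model.} A \emph{workload} is a finite set of independent jobs. Job $i$ has arrival time $a_i$, work $c_i>0$, relative deadline $D_i>0$, absolute deadline $d_i=a_i+D_i$ and \emph{density} $\delta_i=c_i/D_i$. It is \emph{active} during its window $[a_i,d_i)$ and \emph{pending} from its arrival until its completion. The \emph{load} is
\[ L(t)=\sum_{i\text{ active at }t}\delta_i . \]

{\bf Platform model.} One preemptive processor does work at rate $s(t)$. Speed changes are instantaneous and free. The synthetic utilization is $L(t)/s(t)$. Under DM the processor serves a pending job of least relative deadline. Our results hold for any rule for breaking ties.

{\bf Governors.} A \emph{governor} is a nondecreasing function $g:[0,\Lambda]\to[0,\infty)$ that is positive on $(0,\Lambda]$. It accepts workloads with $L\le\Lambda$ and sets $s(t)=g(L(t))$. It is \emph{safe} if DM meets all deadlines of every such workload. The governor with \emph{set point} $U$ and speed range $[1,R]$ is
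\[ g_{U,R}(x)=\max(1,x/U),\qquad 0\le x\le UR . \]

\section{Safe set points}\label{sec:set}

For $R>1$ put $\ell=\ln R$ and $\beta=R\ell/(R-1)$. Define
\begin{equation}\label{eq:Ub}
U_b(R)=\frac1{1+z},\qquad
z=\begin{cases}
\sqrt{\dfrac{R}{R+1}\,(1+\beta\ell)} & \text{if } R\le2\beta^2,\\[3mm]
\dfrac{\ell+\sqrt{\ell^2+2}}{2} & \text{if } R>2\beta^2.
\end{cases}
\end{equation}
Note that $\beta/R<1<\beta$ and $\beta(1-1/R)=\ell$. The ratio $R/\beta^2=(\sinh(\ell/2)/(\ell/2))^2$ exceeds $1$ and increases with $R$. The first case therefore applies up to a single value $R_0\approx19.7$.

\subsection{Preliminaries}

We begin with the usual busy interval argument.

\begin{lemma}\label{lem:busy}
(a) Suppose that a job with relative deadline $D$ misses its deadline. Then there are a time $b$ and a set $\mathcal J$ of jobs, arriving in $[b,b+D)$ and with relative deadlines at most $D$, such that
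\begin{equation}\label{eq:busy}
A(t):=\sum_{i\in\mathcal J,\ a_i\le t}c_i>\int_b^t s\qquad(b\le t\le b+D).
\end{equation}
(b) Suppose that a job arrives at time $0$ and its relative deadline $D$ is strictly the largest. If the work arriving in $[0,t)$ exceeds $\int_0^ts$ for all $t\in(0,D]$, then this job misses its deadline.
\end{lemma}

\begin{proof}
(a) Consider only jobs with relative deadline at most $D$; they take precedence over all others. Let $B(t)$ be the work, unfinished at $t$, of those that arrived strictly before $t$. This function is left-continuous. Let the late job arrive at $a$, and let $b$ be the last time $t\le a$ with $B(t)=0$. Then $B>0$ on $(b,a+D]$. Hence one of these jobs arrives at $b$, and the processor serves them throughout that interval. Let $\mathcal J$ consist of those arriving in $[b,b+D)$. Then $A(b)>0$, and $A(t)-\int_b^ts\ge B(t)>0$ on $(b,b+D]$.

(b) When the job of lowest priority completes, all jobs that arrived before that instant are complete.
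\end{proof}

Multiplying all times and all amounts of work by one constant preserves densities and speeds. In applying part (a) we therefore take $b=0$ and $D=1$.

The worst case will have three stages. The speed is $1$ until a time $t_1$, grows exponentially until a time $t_2$, and then stays at $R$. The next lemma supplies these times.

\begin{lemma}\label{lem:par}
Let $U=U_b(R)$. There are numbers $0<m\le t_1<t_2\le1$ with $t_2-t_1=U\ell$ and
\begin{equation}\label{eq:moments}
(t_1-m)+R(1-t_2)=U,\qquad \int_m^{t_1}x\,dx+R\int_{t_2}^1x\,dx=m .
\end{equation}
Moreover $y:=1+m-t_1$ satisfies $y/R\le U\le y$ and $y/R\le1+m-t_2$. The last inequality is an equality if $t_2<1$.
\end{lemma}

\begin{proof}
We use $1-U=Uz$ throughout. Suppose first that $R\le2\beta^2$. Set
\[ m=\frac{1-U}{R},\qquad t_1=1+m-U\beta,\qquad t_2=1+m-\frac{U\beta}{R}. \]
By \eqref{eq:Ub}, $(\beta^2-z^2)(1+1/R)=2\beta^2/R-1\in[0,1]$. Hence $z\le\beta\le1+z$, which gives $t_2\le1$ and $m\le t_1$. Since $y=U\beta$, all remaining claims are immediate except the second identity in \eqref{eq:moments}. Substituting $x\mapsto1+m-x$ shows that its left side minus its right side is
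\[
(1+m)U-\frac{1-U^2\beta^2}{2}-\frac R2\Big(\frac{U^2\beta^2}{R^2}-m^2\Big)-m
=\frac{U^2(1+\beta\ell)-(1-U)^2(1+1/R)}{2}.
\]
This vanishes by \eqref{eq:Ub}.

Suppose next that $R>2\beta^2$. Set $m=U/(2z)$, $t_1=m+U$ and $t_2=1$. Then \eqref{eq:moments} holds because $Um+U^2/2=m$. The increasing function $\phi(x)=x-1/(2x)$ has $\phi(z)=\ell$, so $1-t_1=U\ell$. Furthermore
\[ \phi(\beta)\le\beta(1-1/R)=\ell\le\sqrt{R/2}\,(1-1/R)=\phi\big(\sqrt{R/2}\big). \]
Thus $1<\beta\le z\le\sqrt{R/2}$. As $y=Uz$, this gives $y/R\le U\le y$ and $y/R\le m$.
\end{proof}

With these numbers define a continuous, positive, nonincreasing weight on $[0,1]$:
\[
w(t)=\begin{cases}
1 & 0\le t\le m,\\
1+m-t & m\le t\le t_1\ \text{ or }\ t_2<t\le1,\\
y\,e^{-(t-t_1)/U} & t_1\le t\le t_2 .
\end{cases}
\]
Let $V(t)=w(t)+\max(m-t,0)$ for $0\le t<1$, and let $V(t)=0$ for $t\ge1$.

\begin{lemma}\label{lem:job}
If $0\le a<1$ and $0<D\le1$, then $Dw(a)\le V(a)-V(a+D)$.
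\end{lemma}

\begin{proof}
If $a+D\ge1$, use $Dw(a)\le w(a)\le V(a)$. Assume that $a+D<1$. On $[0,1)$ we have $V(t)\le1+m-t$, with equality outside $(t_1,t_2)$; inside that interval this follows from convexity and Lemma~\ref{lem:par}. So if $a\notin(t_1,t_2)$, then $V(a)-V(a+D)\ge D\ge Dw(a)$.

Let $a\in(t_1,t_2)$. For $0\le h\le t_2-t_1$ the same bound reads $ye^{-h/U}\le y-h$. Since $y\le1$, it implies $e^{-h/U}\le1-h$. This proves the claim when $a+D\le t_2$. Beyond $t_2$ the function $V$ falls at rate $1\ge w(a)$, so the claim persists.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:set}
Let $R>1$.
\begin{enumerate}
\item[(a)] If $1\le s(t)\le R$ and $L(t)/s(t)\le U_b(R)$ at all times, then DM meets all deadlines, however the speed is chosen.
\item[(b)] For every $U'>U_b(R)$ the governor $g_{U',R}$ is unsafe.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $U=U_b(R)$.

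(a) Suppose that a deadline is missed, and take $\mathcal J$ from Lemma~\ref{lem:busy}. Integrate \eqref{eq:busy} against the probability measure on $[0,1]$ that gives mass $w(t)$ to $[t,1]$, and then apply Lemma~\ref{lem:job}:
\[
\int_0^1sw<\sum_{i\in\mathcal J}c_iw(a_i)\le\sum_{i\in\mathcal J}\delta_i\big(V(a_i)-V(d_i)\big)
\le\int_0^1L\,(-V')+w(1)L(1^-).
\]
The last term comes from the jump of $V$ at $1$. Since $L\le Us\le UR$,
\[ 0<\int_0^1s\,(-UV'-w)+URw(1). \]
The factor $-UV'-w$ equals $U-w\le0$ on $(0,t_1)$, vanishes on $(t_1,t_2)$, and equals $U-w\ge0$ on $(t_2,1)$. Hence
\[ 0<\int_0^{t_1}(U-w)+R\int_{t_2}^1(U-w)+URw(1). \]
We have $R(1-t_2+w(1))=Rw(t_2)=1+m-t_1$. The right side therefore equals
\[ U(1+m)-m-\int_m^{t_1}(1+m-x)\,dx-R\int_{t_2}^1(1+m-x)\,dx . \]
By \eqref{eq:moments} this is zero, a contradiction.

(b) Let $\eta=U'-U$ and $0<\epsilon<\eta/(2R+1)$. Let $\bar s(t)$ equal $1$ for $t\le t_1$, $e^{(t-t_1)/U}$ on $[t_1,t_2]$, and $R$ for $t\ge t_2$. Put $\bar S(t)=\int_0^t\bar s$. Cut each of $[m,t_1)$, $[t_1,t_2)$ and $[t_2,1)$ into cells of length at most $\epsilon$. The workload consists of the following jobs.
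\begin{itemize}
\item For each cell $[x,x')$, a job with window $[x,x+1)$ and density $\int_x^{x'}\bar s$.
\item For each cell $[x,x')$ outside $[t_1,t_2)$, a second job of that density with window $[0,x)$.
\item One job with window $[0,1+\epsilon)$ and density $\eta$.
\end{itemize}
The two windows of a cell are disjoint. By \eqref{eq:moments}, the cells outside $[t_1,t_2)$ thus contribute at most $U$ to the load. The cells inside contribute at most $U(\bar s(t+\epsilon)-1)$ at time $t$. So $L(t)\le U'\bar s(t+\epsilon)$. The governor accepts the workload, and $s(t)\le\bar s(t+\epsilon)$.

By \eqref{eq:moments}, the jobs of the second kind have total work at least $m-\epsilon$. For $0<t\le1+\epsilon$, the work arriving in $[0,t)$ is consequently at least $\bar S(\min(t,1))-\epsilon+\eta$. On the other hand $\int_0^ts\le\bar S(t+\epsilon)\le\bar S(\min(t,1))+2R\epsilon$, which is smaller. By Lemma~\ref{lem:busy}(b), the job with window $[0,1+\epsilon)$ is late.
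\end{proof}

\begin{remark}[Extreme ranges]\label{rem:limits}
As $R\to1$, $U_b(R)\to2-\sqrt2$, the bound of~\cite{ASL}. As $R\to\infty$, $1/U_b(R)=1+\ln R+O(1/\ln R)$. No positive set point is safe for all speed ranges.
\end{remark}

\begin{remark}[Discrete speeds]\label{rem:discrete}
Let the available speeds be $1=s_1<\dots<s_k=R$, and use the least one that respects the set point. Part (a) applies unchanged. For part (b), take the second case of \eqref{eq:Ub} and of Lemma~\ref{lem:par}, with $\ell$ replaced by $\ell'=\sum_{j\ge2}(1-s_{j-1}/s_j)$. Let $\bar s=s_2,\dots,s_k$ on consecutive intervals of lengths $U(1-s_{j-1}/s_j)$, which fill $[t_1,1)$. Treat each as one cell. Its job has density $U(s_j-s_{j-1})$, so the estimates for load and work still hold. Every set point above $2/(2+\ell'+\sqrt{\ell'^2+2})$ is therefore unsafe.
\end{remark}

\section{A test for arbitrary governors}\label{sec:gov}

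A governor need not keep the ratio of load to speed constant. The appropriate extension of synthetic utilization divides each increment of load by the speed that this increment triggers:
\[ G(x)=\int_0^x\frac{du}{g(u)} . \]
For a constant speed $s$, $G(L)$ is the usual $L/s$.

\begin{theorem}\label{th:gov}
A governor is safe if $G(\Lambda)\le2-\sqrt2$ and unsafe if $G(\Lambda)>1$. Neither constant can be improved.
\end{theorem}

\begin{proof}
Suppose that $G(\Lambda)\le2-\sqrt2$ and a deadline is missed. Take $\mathcal J$ from Lemma~\ref{lem:busy} and discard all other jobs. This can only lower the load, so $A(t)>\int_0^tg(L)$ on $[0,1]$ for the new load $L$. Note that $g(x)\ge x/G(x)\ge x$ for $x>0$.

Consider an auxiliary schedule that divides the speed $g(L(t))$ among the pending jobs in proportion to their densities. Let $r_i(t)$ be the rate given to job $i$. As long as all pending jobs are active, each of them has $r_i\ge\delta_i$. Hence no job is ever late in this schedule, and at any $t\in[a_i,d_i)$ job $i$ has at most $\delta_i(d_i-t)$ work left. Because $A(t)>\int_0^tg(L)$, some job is pending at every $t\in[0,1]$. So $\sum_ir_i=g(L)>0$ there.

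For $t\in[a_i,d_i)$ let
\[ q_i(t)=\max_{a_i\le u\le t}\frac1{g(L(u))}, \]
and let $q_i=0$ elsewhere. Then $\sum_iq_ir_i\ge1$ on $[0,1]$. Order the jobs active at $t$ by arrival, and let $p_i$ be the total density of job $i$ and its predecessors. As $L\ge p_i$ on $[a_i,t]$, we get $\delta_iq_i(t)\le\delta_i/g(p_i)\le G(p_i)-G(p_i-\delta_i)$. Summing gives
\begin{equation}\label{eq:q}
\sum_i\delta_iq_i(t)\le G(\Lambda).
\end{equation}

In this proof let $m=\sqrt2-1$ and $w(t)=\min(1,1+m-t)$. Let $\pi$ be Lebesgue measure on $[0,1]$ plus a mass $m$ at $1$. For $a_i\le t<\min(d_i,1)$,
\begin{equation}\label{eq:tail}
\int_t^1wr_i\le w(t)\,\delta_i(d_i-t)\le\delta_i\,\pi\big((t,d_i]\big).
\end{equation}
Indeed, $\pi((t,d_i])$ is $d_i-t$ if $d_i<1$ and is $1+m-t\ge w(t)$ otherwise. The first inequality is strict for a job that is unfinished at time $1$, and there is such a job.

On $[a_i,\min(d_i,1))$ the function $q_i$ is a positive, nondecreasing, right-continuous step function. It is thus a positive combination of indicators of half-lines $[t,\infty)$ with $t$ in that interval. Combine the inequalities \eqref{eq:tail} accordingly, sum over $i$, and use \eqref{eq:q}:
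\[
2\sqrt2-2=\int_0^1w\le\sum_i\int_0^1wq_ir_i<\int\sum_i\delta_iq_i(u^-)\,d\pi(u)\le\sqrt2\,G(\Lambda).
\]
This contradicts $G(\Lambda)\le2-\sqrt2$.

Now suppose that $G(\Lambda)>1$, possibly infinite. Choose $0=x_0<\dots<x_k=\Lambda$ such that the sums $T_j=\sum_{i\le j}(x_i-x_{i-1})/g(x_i)$ satisfy $T_k>1$. Let job $j$ arrive at $T_{j-1}$ with density $x_j-x_{j-1}$ and relative deadline in $(1,T_k)$, that of job $1$ being strictly the largest. On $[T_{j-1},T_j)$ the speed is at most $g(x_j)$. For $t\in(T_{j-1},T_j]$ we then have $\int_0^ts\le x_j$, while more than $x_j$ work arrives in $[0,t)$. Job $1$ is late by Lemma~\ref{lem:busy}(b).

Finally, $g_{U,R}$ has $G(\Lambda)=U(1+\ln R)$. By Remark~\ref{rem:limits}, $U_b(R)(1+\ln R)$ tends to $2-\sqrt2$ as $R\to1$ and to $1$ as $R\to\infty$. Theorem~\ref{th:set} now shows that both constants are best possible.
\end{proof}

\section{Consequences for web servers}\label{sec:web}

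Some values of \eqref{eq:Ub}, rounded down, are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$R$ & $1.5$ & $2$ & $17/6$ & $5$ & $10$ & $100$\\ \hline
$U_b(R)$ & $0.513$ & $0.466$ & $0.415$ & $0.347$ & $0.285$ & $0.175$
\end{tabular}
\end{center}
The processor of~\cite{G} runs at $600$, $800$, $1000$, $1200$, $1400$ or $1700$ MHz. If work is measured in cycles, then $R=17/6$ and $\ell'\approx0.936$. By Remark~\ref{rem:discrete}, the set point $0.415$ is safe and the set point $0.432$ is not.

The failure of $0.586$ can be checked by hand on the following six requests.
\begin{center}
\begin{tabular}{l|cccccc}
Arrival (ms) & 0 & 55 & 68 & 79 & 88 & 96\\
Relative deadline (ms) & 101 & 100 & 100 & 100 & 100 & 100\\
Work ($10^6$ cycles) & 33.33 & 11 & 11 & 11 & 11 & 16.5\\ \hline
Load after arrival (MHz) & 330 & 440 & 550 & 660 & 770 & 935\\
Speed selected (MHz) & 600 & 800 & 1000 & 1200 & 1400 & 1700
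\end{tabular}
\end{center}
The synthetic utilization is $0.55$ throughout the window of the first request. That request is preempted at $55$ ms with $330{,}000$ cycles left, and it does not run again before its deadline. The implementation in~\cite{G} waits before lowering the speed. This does not help here, since the speed only rises until the miss.

Gopalakrishnan observed almost $1.7\%$ deadline misses at the set point $0.586$ and attributed them to variable execution times and the timing of speed changes. The example shows that misses remain possible when both causes are removed. Our bounds concern the worst case, and they do not tell us how many of the measured misses arose in this way.

\section{The energy cost of static priorities}\label{sec:energy}

One might hope that a controller with memory, or with knowledge of the backlog, could avoid the logarithmic loss. We now allow every online rule.

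\subsection{Preliminaries}

We use the model of Yao, Demers and Shenker~\cite{YDS}. Every speed $s\ge0$ is available, and the energy is $\int s^\alpha$ for a fixed $\alpha>1$. Let $\OPT$ be the least energy that meets all deadlines, with the workload known in advance and jobs served in any order. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\alpha$.

Let $\mathcal W_\Delta$ be the class of workloads whose load takes values in $\{0\}\cup[1,\Delta]$. An \emph{online controller} knows $\Delta$, learns the parameters of each job on arrival, and chooses the speed. Jobs are served in DM order, and all deadlines of each workload in $\mathcal W_\Delta$ must be met with probability one. The \emph{competitive ratio} is the supremum over $\mathcal W_\Delta$ of the expected energy divided by $\OPT$. The workload does not depend on the controller's random choices.

For a positive integer $K$ put
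\[ H_\alpha(K)=\frac1K\sum_{j=1}^K\Big(\frac Kj\Big)^{\alpha-1}. \]
As $K\to\infty$, this has order $1$ if $\alpha<2$, order $\log K$ if $\alpha=2$, and order $K^{\alpha-2}$ if $\alpha>2$.

We will use the Hardy--Littlewood maximal theorem~\cite{HL}. If $\mathcal Mf(t)$ is the supremum of the averages of $|f|$ over intervals containing $t$, then $\|\mathcal Mf\|_p\le C_p\|f\|_p$ for every $p>1$.

The basic task of a controller is to overtake, at one instant of its own choosing, an amount of work that keeps growing.

\begin{lemma}[Catching up]\label{lem:catch}
Let $K$ be a known positive integer. Let $F$ be nondecreasing on $[0,1]$, with $F(0)>0$ and $F(1)<2^KF(0)$, and let $F(t)$ be revealed at time $t$. There is a deterministic rule for choosing a speed $r$ such that $\int_0^tr\ge F(t)$ for some $t<1$, and $\int r^\alpha\lesssim K^{\alpha-1}F(1)^\alpha$. There is a randomized rule that always achieves the same goal and has $\mathbb E\int r^\alpha\lesssim H_\alpha(K)F(1)^\alpha$.
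\end{lemma}

\begin{proof}
Say that $t$ is in \emph{phase} $k$ if $2^kF(0)\le F(t)<2^{k+1}F(0)$. Divide $[0,1]$ into $2K$ equal slots, and call a slot \emph{quiet} if its endpoints are in the same phase. At most $K-1$ slots are not quiet.

Start a counter at some $\tau\in\{1,\dots,K\}$. Decrease it by one at the end of each quiet slot, and stop when it reaches zero. This happens within $2K-1$ slots. Let $n_k$ be the value of the counter at the start of the first slot that begins in phase $k$. Until stopping, use the speed $2^{k+1}F(0)\cdot2K/n_k$ in every slot that begins in phase $k$.

If the rule stops at a time $t$ in phase $k$, then it has used $n_k$ slots of that phase. They supply work $2^{k+1}F(0)>F(t)$, as required. In any phase $k$ at most $n_k$ slots are used, at a cost of at most
\[ \big(2^{k+1}F(0)\big)^\alpha(2K/n_k)^{\alpha-1}. \]
The first factors sum to at most $2(2F(1))^\alpha$. Taking $\tau=1$ gives the deterministic bound.

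For the randomized bound choose $\tau$ uniformly. If the rule uses a slot that begins in phase $k$, then $n_k=\tau-Q_k$, where the number $Q_k$ of earlier quiet slots depends only on $F$. So $n_k$ takes each value in $\{1,\dots,K\}$ with probability at most $1/K$, and the bound follows.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:energy}
Fix $\alpha>1$ and let $\Delta\to\infty$. Under DM priorities, the best competitive ratio on $\mathcal W_\Delta$ is $\Theta(\log^{\alpha-1}\Delta)$ for deterministic controllers. For randomized controllers it is
\[
\Theta(1)\ \text{ if }\alpha<2,\qquad
\Theta(\log\log\Delta)\ \text{ if }\alpha=2,\qquad
\Theta(\log^{\alpha-2}\Delta)\ \text{ if }\alpha>2 .
\]
Every workload has an offline DM schedule that meets all deadlines with energy $\lesssim\OPT$. The same orders therefore hold when the benchmark is the best offline DM schedule.
\end{theorem}

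\begin{proof}
\emph{Lower bounds.} Fix a controller with ratio $\rho$, and let $K=\lfloor\log_2\Delta\rfloor-1$. We choose arrival times $0=a_0<a_1<\dots<1$ for at most $K$ jobs. Job $k$ has work $2^k$. Job $0$ has relative deadline $1$, and the others have relative deadline $1/2$. Let $\Gamma_k$ consist of jobs $0,\dots,k$. Its densities are at least $1$, and its load is less than $2^{k+2}\le\Delta$ and vanishes outside $[0,3/2]$. So $\Gamma_k\in\mathcal W_\Delta$. Serving each job at a rate equal to its density shows that $\OPT(\Gamma_k)\lesssim2^{k\alpha}$.

Run the controller on $\Gamma_k$, and let $X_k$ be the least $x$ with $\int_{a_k}^{a_k+x}s\ge2^k$. By convexity the energy is at least $2^{k\alpha}X_k^{1-\alpha}$. Hence
\begin{equation}\label{eq:X}
\mathbb E\,X_k^{1-\alpha}\lesssim\rho .
\end{equation}
Choose $\theta_k\in\{1/K,2/K,\dots,1\}$ to minimize $\Pr(X_k\le\theta)/\theta$, and call the minimum $\varphi_k$. If $a_k+\theta_k\ge1$, the workload is complete. Otherwise let $a_{k+1}=a_k+\theta_k$. This produces at most $K$ jobs and uses only the distribution of the controller's behavior.

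Given the same random choices, the controller treats $\Gamma_k$ and the complete workload alike before time $a_k+\theta_k$. Job $0$ can finish in $(a_k,a_k+\theta_k]$ only if job $k$ does, and that requires $X_k\le\theta_k$. These intervals cover $(0,1]$, so
\[ 1\le\sum_k\Pr(X_k\le\theta_k)=\sum_k\varphi_k\theta_k . \]
As $\sum_k\theta_k<2$, some $k$ has $\varphi_k\ge1/2$. For this $k$,
\[ \Pr(X_k\le j/K)\ge\frac j{2K}\qquad(1\le j\le K). \]
Since $x^{1-\alpha}$ is decreasing, it follows that $\mathbb E\,X_k^{1-\alpha}\ge H_\alpha(K)/2$. If the controller is deterministic, the case $j=1$ gives $X_k^{1-\alpha}\ge K^{\alpha-1}$. With \eqref{eq:X}, this proves both lower bounds.

\medskip
\emph{The controller.} A dyadic interval has the form $I=[l,l+h)$, where $h$ is an integer power of $2$ and $l$ is an integer multiple of $h$. Write $I^-=[l-h,l)$. Call a job \emph{$I$-small} if its relative deadline is less than $4h$. Let $W(I)$ be the work of the $I$-small jobs arriving in $I$, and let $W_I(t)$ be the part of it that has arrived by time $t$. Define
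\[ F_I(t)=W(I^-)+W_I(t),\qquad v_I=\sup_{J\supseteq I}\frac{F_J(l^-)}{|J|}, \]
where $J$ ranges over dyadic intervals. The number $v_I$ is known at time $l$. Call $I$ \emph{surging} if
\[ F_I(l+h/2)>\max(1,18v_I)\,h/2 . \]
This property depends only on the workload. Since $W(I^-)\le v_Ih$, a surging interval satisfies
\begin{equation}\label{eq:surge}
W(I)>8v_Ih,\qquad F_I\le\tfrac98W(I).
\end{equation}
There are finitely many surging intervals: each contains an arrival, and its length lies between $\min_iD_i/4$ and $2\sum_ic_i$.

The jobs counted in $W(I)$ have windows in $[l,l+5h]$, so $W(I)\le5h\Delta$, and likewise for $I^-$. On a surging interval, therefore, $F_I<20\Delta\,F_I(l+h/2)$. Apply Lemma~\ref{lem:catch} to $F_I$ on the second half of $I$, with time rescaled and $K=\lceil\log_2(20\Delta)\rceil$. Let $r_I$ be the resulting speed. Put $r_I=0$ at other times and for intervals that are not surging. The controller uses speed $0$ when no job is pending, and otherwise
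\begin{equation}\label{eq:speed}
s(t)=\max\Big(1,\ \sup_{I\ni t}18v_I,\ \max_Ir_I(t)\Big).
\end{equation}

\medskip
\emph{All deadlines are met.} Call $t\in I$ a \emph{clearing time} of $I$ if every $I$-small job that arrived before $t$ is complete at $t$. We show that every dyadic interval has one, by induction from left to right among intervals of a given length. The claim is trivial before the first arrival.

Suppose that $I^-$ has a clearing time and $I$ has none. Throughout $I$ the processor then serves $I$-small jobs, and all of them arrived in $I^-\cup I$. Some of this work is always unfinished, so
\[ \int_l^ts<F_I(t)\qquad(t\in I). \]
At $t=l+h/2$, this and \eqref{eq:speed} show that $I$ is surging. Lemma~\ref{lem:catch} then provides a $t\in I$ at which the inequality fails. This contradiction completes the induction.

Given a job $i$, choose $h$ with $2h\le D_i<4h$. The interval $(a_i,d_i)$ contains a dyadic interval of length $h$, and the job is complete at a clearing time of that interval.

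\medskip
\emph{Energy of the first two terms in \eqref{eq:speed}.} Let $s^*$ be the speed of a schedule attaining $\OPT$. Jobs are pending under our controller for a total time of at most $\sum_ic_i=\int L\le\int L^\alpha$. The optimal schedule does work $c_i$ on job $i$ inside its window, so
\[
\int L^\alpha=\sum_i\frac{c_i}{D_i}\int_{a_i}^{d_i}L^{\alpha-1}
\le\int s^*\,\mathcal M(L^{\alpha-1})\lesssim\|s^*\|_\alpha\|L\|_\alpha^{\alpha-1}.
\]
The last step uses H\"older's inequality and the maximal theorem. Hence $\int L^\alpha\lesssim\OPT$, which bounds the cost of the first term.

Let $f=\mathcal Ms^*$. The jobs counted in $F_J$ have windows in an interval of length $6|J|$ that contains $J$. Therefore
\begin{equation}\label{eq:max}
\frac{W(J^-)+W(J)}{|J|}\le6f(t)\qquad(t\in J).
\end{equation}
So the second term is at most $108f(t)$, and its cost is $\lesssim\OPT$.

\medskip
\emph{Energy of the third term.} Let $\kappa=K^{\alpha-1}$ for the deterministic rule and $\kappa=H_\alpha(K)$ for the randomized rule. Put $\sigma_I=W(I)/|I|$. Lemma~\ref{lem:catch} and \eqref{eq:surge} give $\mathbb E\int r_I^\alpha\lesssim\kappa|I|\sigma_I^\alpha$. It remains to prove
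\begin{equation}\label{eq:pack}
\sum_{I\text{ surging}}|I|\sigma_I^\alpha\lesssim\OPT .
\end{equation}
For $\lambda$ an integer power of $2$, let $\mathcal F_\lambda$ be the family of surging intervals with $\lambda<\sigma_I\le2\lambda$. Take $J\in\mathcal F_\lambda$. Let $I_1,\dots,I_q$, from left to right, be the maximal members of $\mathcal F_\lambda$ strictly inside $J$, if there are any. The jobs counted in $W(I_1),\dots,W(I_{q-1})$ are distinct, are $J$-small, and arrive in $J$ before $I_q$ begins. By the definition of $v_{I_q}$ and by \eqref{eq:surge},
\[
\lambda\sum_{j<q}|I_j|\le\sum_{j<q}W(I_j)\le v_{I_q}|J|\le\frac{\sigma_{I_q}}8|J|\le\frac\lambda4|J| .
\]
Also $|I_q|\le|J|/2$. Thus $I_1,\dots,I_q$ cover at most three quarters of $J$. Summing over successive generations and using \eqref{eq:max}, we obtain
\[ \sum_{I\in\mathcal F_\lambda}|I|\le4\Big|\bigcup\mathcal F_\lambda\Big|\le4\,\big|\{f>\lambda/6\}\big| . \]
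Multiply by $(2\lambda)^\alpha$ and sum over $\lambda$. The result is $\lesssim\int f^\alpha\lesssim\OPT$. This proves \eqref{eq:pack} and both online upper bounds.

\medskip
\emph{Offline schedules.} After all amounts of work are multiplied by a constant, any workload lies in some $\mathcal W_\Delta$, and ratios of energies are unchanged. If $F$ is known in advance, the constant speed $2F(1)$ achieves the goal of Lemma~\ref{lem:catch}. The argument above then applies with $\kappa=1$.
\end{proof}

\begin{remark}[Cubic power]
For the commonly used value $\alpha=3$, the best ratio has order $\log^2\Delta$ without randomization and $\log\Delta$ with it. The lower bounds use only two relative deadlines, so they apply to a server with two service classes.
\end{remark}

\begin{remark}[Occasional misses]
The randomized lower bound keeps its order if the controller need only meet all deadlines of each workload with probability $1/2$. The same proof gives some $\varphi_k\ge1/4$.
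\end{remark}

\section{Related work}\label{sec:related}

The closest result to Theorems~\ref{th:set} and~\ref{th:gov} is the constant-speed bound of Abdelzaher, Sharma and Lu~\cite{ASL}. The pairs of consecutive jobs in the proof of Theorem~\ref{th:set}(b) follow their worst-case pattern. The exponential stage and the matching weight, which is a solution of the dual linear program, are what the variable-speed problem adds. The set point scheme is due to Sharma et al.~\cite{Sharma}, and we have modeled it as Gopalakrishnan~\cite{G} describes it. Our proofs do not use the threshold results of~\cite{G}.

Voltage scaling with static priorities has been studied mainly for workloads whose arrivals are known in advance. Pillai and Shin~\cite{PS} treat periodic tasks. Quan and Hu~\cite{QH} compute speed schedules for a given set of jobs. Yun and Kim~\cite{YK} show that the offline problem is NP-hard and give an approximation scheme. Antoniadis et al.~\cite{AGHV} study the offline complexity of speed scaling with a fixed priority order for flow time objectives. We know of no earlier competitive analysis of energy under DM priorities.

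When the scheduler may use EDF, constant competitive ratios are known from the work of Yao, Demers and Shenker~\cite{YDS}, Bansal, Kimbrel and Pruhs~\cite{BKP}, and Bansal et al.~\cite{BCKP}. The Average Rate algorithm of~\cite{YDS} is the governor $g(x)=x$. By Theorem~\ref{th:gov}, no constant multiple of it is safe under DM. The estimate $\int L^\alpha\lesssim\OPT$ is the known competitiveness of Average Rate, and we included a proof only for completeness. The term $v_I$ in our controller is a dyadic version of the speed rule in~\cite{BKP}, whose analysis also uses inequalities of Hardy and Littlewood. The proof of \eqref{eq:pack} adapts the standard Carleson packing argument from harmonic analysis.

\section{Conclusions}\label{sec:concl}

A utilization bound proved for a fixed speed can fail when it is used to choose the speed. For deadline monotonic scheduling of aperiodic jobs, the safe set point depends on the speed range, and \eqref{eq:Ub} gives it exactly. The underlying difficulty affects every online controller, since a job of low priority finishes only if the processor overtakes all more urgent work. Choosing the moment for this at random is optimal up to a constant factor.

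Several questions remain open. For a discrete table of speeds we have upper and lower bounds on the safe set point, but not its exact value. We have not optimized the constants in Theorem~\ref{th:energy}, and its controller is not intended for direct use. It would also be useful to know how the thresholds for random workloads observed in~\cite{G} move when the speed follows a rising load.

\end{document}
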